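# When Do the Approximate Solutions of a Vector Variational Inequality Determine the Objective?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the sets of approximate solutions of a vector variational inequality of differential type, taken for all tolerances and all interior directions of the ordering cone, determine the objective $f:\mathbb R^n\to\mathbb R^l$ up to a constant among $C^1$ cone-convex functions. Let $f$ be $C^1$ and strictly cone-convex, with nonempty efficient set. Without constraints, the answer is positive if $l\le n$, and this bound is sharp. If the unconstrained $f$ is $C^2$ with positive definite Hessians, then for every $l$ its Jacobian is determined outside the interior of the efficient set, and $f$ is determined exactly when that interior is empty. On a convex feasible set with smooth boundary, the answer is positive if $l<n$ and no boundary point is an unconstrained critical point. In contrast with the scalar case, it can be negative for two objectives on a half-plane or on a tetrahedron.

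**Keywords:** vector variational inequality, approximate solutions, determination by slopes, well-posedness.

**Mathematics Subject Classification (2020):** 90C29, 49J40, 26B25

## 1 Introduction

Lucchetti and Patrone [13] studied the well-posedness of a minimum problem through the approximate solutions of its variational inequality. Rocca [15] extended this approach to a vector objective $f:\mathbb R^n\to\mathbb R^l$, ordered by a cone $C$ (see also [5]). He introduced sets $T_\varepsilon(c)$ of approximate solutions of the vector variational inequality, for $\varepsilon>0$ and $c\in\operatorname{int}C$. He proved that if they converge to the efficient set, then so do the sets of approximately efficient points. One may ask how much information these sets carry. *Do the sets $T_\varepsilon(c)$ determine the approximately efficient points, or even $f$ itself?*

In the scalar case they are the sublevel sets of the slope, and the answer is known. Boulmezaoud, Cieutat and Daniilidis [3] proved that a $C^2$ convex function bounded from below is determined, up to a constant, by the norm of its gradient. Pérez-Aros, Salas and Vilches [14] removed smoothness and allowed arbitrary closed convex constraints. Further developments concern Banach spaces [17], metric spaces [8] and stability [6]. In the vector case, Gebken and Peitz [10] construct objectives with prescribed Pareto critical points, but we know of no determination theorem.

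The scalar theorem cannot simply be applied to the functions $\langle\lambda,f\rangle$. The sets $T_\varepsilon(c)$ only register directions which improve all objectives together, and at an efficient point they register nothing. This loss of information matters: the answer depends on the number of objectives and on the shape of the feasible set.

Our results concern strictly cone-convex $C^1$ objectives with efficient points, on a feasible set with smooth or empty boundary. We prove determination when $l\le n$ and the efficient set lies in the interior of the feasible set, and also when $l<n$ and there is no critical point on the boundary (Theorem 2). For any $l$, if the efficient set lies in the interior and the Hessians are positive definite, we describe all cone-convex $C^1$ objectives having the same sets $T_\varepsilon(c)$ (Theorem 3). Examples show that neither bound on $l$ can be relaxed, and that corners of the feasible set or kinks of the objective can destroy determination.

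Section 2 collects the scalar tools. Section 3 identifies the first order information contained in the sets $T_\varepsilon(c)$. Section 4 contains the determination theorem and its limits, and Section 5 treats efficient sets with interior points.

## 2 Determination of scalar convex functions

Throughout, $K\subseteq\mathbb R^n$ is closed and convex with nonempty interior, and $D(x)$ is its closed tangent cone at $x$. Norms are Euclidean and $B(x,r)$ is an open ball.

Let $\varphi$ be $C^1$ near $K$ and convex on $K$, with gradient $\varphi'$. Denote by $v_\varphi(x)$ the projection of $-\varphi'(x)$ onto $D(x)$. The *slope* of $\varphi$ at $x\in K$ is
$$s_\varphi(x)=\|v_\varphi(x)\|=\max\{-\langle\varphi'(x),v\rangle : v\in D(x),\ \|v\|\le1\}.$$
It vanishes exactly at the minimizers of $\varphi$ over $K$. The approximate solution sets of [13] are the sets $\{s_\varphi\le\varepsilon\}$, so the next result settles our question for $l=1$.

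**Theorem 1** ([14]). *Let $\varphi,\psi$ be proper, lower semicontinuous convex functions on a Hilbert space, bounded from below. If $d(0,\partial\varphi(x))=d(0,\partial\psi(x))$ for every $x$, then they differ by a constant.*

We shall need the local mechanism behind this theorem. The following facts are classical (see [4, Chapter III] and [1, Section 17.2]). From every $x\in K$ starts a unique *descent curve* of $\varphi$, that is, a Lipschitz curve $\xi:[0,\infty)\to K$ with right derivative $v_\varphi(\xi(t))$ at every $t\ge0$. If $\varphi$ has a minimizer over $K$, then $\xi$ converges to one. If $\psi$ is another such function and $\eta$ is a descent curve of $\psi$, then monotonicity of the subdifferential gives
$$\|\xi(t)-\eta(t)\|\le\|\xi(0)-\eta(0)\|+\int_0^t\|(\varphi-\psi)'(\xi(\tau))\|\,d\tau. \tag{1}$$
In particular the descent flow of $\varphi$ is nonexpansive, and it does not increase the distance from a minimizer.

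The next observation comes from the proof of Theorem 1 (see also [6]).

**Lemma 1.** *If $s_\varphi=s_\psi$ along an arc of a descent curve of $\varphi$, then $\varphi-\psi$ is nonincreasing along that arc.*

**Proof:** At almost every time, the derivative of $\varphi$ along the curve is $-s_\varphi^2$, and that of $\psi$ is at least $-s_\psi s_\varphi$. □

We call $K$ *smooth* if every boundary point $x$ has a unique inner unit normal $\nu(x)$. This includes $K=\mathbb R^n$. For smooth $K$ the map $\nu$ is continuous, and on $\operatorname{bd}K$ we have
$$v_\varphi=-\varphi'+\langle\varphi',\nu\rangle_+\,\nu,\qquad s_\varphi^2=\|\varphi'\|^2-\langle\varphi',\nu\rangle_+^2, \tag{2}$$
where $t_+=\max\{t,0\}$.

## 3 Equivalent vector variational inequalities

Let $C\subseteq\mathbb R^l$ be a closed convex pointed cone with nonempty interior. Its dual cone $C^*$ has nonempty interior too. For a function $f$ with values in $\mathbb R^l$, we write $f'$ for its Jacobian and $f_\lambda=\langle\lambda,f\rangle$. Recall that $f$ is *$C$-convex* (*$\operatorname{int}C$-convex*) when $f_\lambda$ is convex (strictly convex) for every $\lambda\in C^*\setminus\{0\}$.

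A point $x\in K$ solves the vector variational inequality $VVI(f',K)$ of [11] if $f'(x)(y-x)\notin-\operatorname{int}C$ for all $y\in K$. Following [15], for $\varepsilon>0$ and $c\in\operatorname{int}C$ we put
$$T^f_\varepsilon(c)=\{x\in K: f'(x)(y-x)\notin-\sqrt\varepsilon\,\|y-x\|c-\operatorname{int}C\quad\forall y\in K\},$$
$$\operatorname{Eff}_{\varepsilon c}(f,K)=\{x\in K: f(y)-f(x)+\varepsilon c\notin-C\setminus\{0\}\quad\forall y\in K\}.$$
For $\varepsilon=0$ the second formula defines the efficient set $\operatorname{Eff}(f,K)$.

**Standing assumptions.** *The functions $f,g$ are $C^1$ near $K$. On $K$, $f$ is $\operatorname{int}C$-convex and $g$ is $C$-convex. The set $E=\operatorname{Eff}(f,K)$ is nonempty. We write $k=f-g$.*

By separation and strict convexity, $E$ is the solution set of $VVI(f',K)$. It is closed, and it consists of the minimizers over $K$ of the functions $f_\mu$ with $\mu\in C^*\setminus\{0\}$.

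We shall often use the following fact. If $x^0$ minimizes $f_\mu$ and $r>0$, then for all $\lambda\in C^*$ near $\mu$ the function $f_\lambda$ has its minimizer in $B(x^0,r)$. Indeed $f_\lambda>f_\lambda(x^0)$ on $K\cap\operatorname{bd}B(x^0,r)$ for such $\lambda$.

**Definition 1.** We write $f\sim g$ when $T^f_\varepsilon(c)=T^g_\varepsilon(c)$ for every $\varepsilon>0$ and every $c\in\operatorname{int}C$.

Intersecting over $\varepsilon$, we see that if $f\sim g$ then $VVI(g',K)$ also has solution set $E$.

Consider the compact convex set
$$Q_f(x)=\{-f'(x)v: v\in D(x),\ \|v\|\le1\},$$
whose support function is $\lambda\mapsto s_{f_\lambda}(x)$, and put
$$A_f(x)=\operatorname{int}C\cap\big(Q_f(x)-\operatorname{int}C\big).$$
Normalizing $v$ and approximating it by feasible directions shows that $x\notin T^f_\varepsilon(c)$ if and only if $\sqrt\varepsilon\,c\in A_f(x)$. Hence
$$f\sim g\iff A_f(x)=A_g(x)\quad\forall x\in K. \tag{3}$$

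**Remark 1.** The equality $A_f(x)=A_g(x)$ holds if $x$ solves both variational inequalities, since both sets are then empty. It also holds if $s_{f_\lambda}(x)=s_{g_\lambda}(x)$ for all $\lambda\in C^*$, since then $Q_f(x)-C=Q_g(x)-C$.

In the opposite direction, only some of the slopes can be read from $A_f(x)$.

**Definition 2.** A weight $\lambda\in\operatorname{int}C^*$ is *visible* at $x\in K$ when $f'(x)v_{f_\lambda}(x)\in-\operatorname{int}C$.

**Proposition 1.** *At each $x\in K\setminus E$ the visible weights form a nonempty open set. If $f\sim g$, then $s_{f_\lambda}(x)=s_{g_\lambda}(x)$ for each of them.*

**Proof:** We use the dual problem of vector steepest descent [9, 12]. The function $\sigma(\lambda)=\frac12s_{f_\lambda}(x)^2$ is half the squared distance of $-f'(x)^T\lambda$ from the normal cone to $K$ at $x$. It is therefore $C^1$, with
$$\sigma'(\lambda)=-f'(x)v_{f_\lambda}(x).$$
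So visibility is an open condition on $\lambda$.

Moreover $\sigma$ is positively homogeneous of degree two, and it is positive on $C^*\setminus\{0\}$ because $x\notin E$. Fix $c\in\operatorname{int}C$. Then $\sigma(\lambda)-\langle\lambda,c\rangle$ has a minimizer $\bar\lambda$ over $C^*$, and optimality gives $\sigma'(\bar\lambda)\in c+C\subseteq\operatorname{int}C$. Hence all weights in $\operatorname{int}C^*$ near $\bar\lambda$ are visible.

Now let $\lambda$ be visible and put $v=v_{f_\lambda}(x)$. The point $w=-f'(x)v/\|v\|$ lies in $\operatorname{int}C$ and maximizes $\langle\lambda,\cdot\rangle$ over $Q_f(x)-C$. Taking closures in (3), we see that the convex sets $Q_f(x)-C$ and $Q_g(x)-C$ coincide near $w$. Thus $w$ is a local, hence global, maximizer over the second set too. The two maximal values are $s_{f_\lambda}(x)$ and $s_{g_\lambda}(x)$. □

**Proposition 2.** *If $f\sim g$, then*
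$$\langle f_\lambda'(x),f_\mu'(x)\rangle=\langle g_\lambda'(x),g_\mu'(x)\rangle\qquad\forall\lambda,\mu\in\mathbb R^l \tag{4}$$
*at every $x\in\operatorname{cl}(K\setminus E)$.*

**Proof:** At $x\in\operatorname{int}K\setminus E$, the quadratic forms $\lambda\mapsto\|f'_\lambda(x)\|^2$ and $\lambda\mapsto\|g'_\lambda(x)\|^2$ agree on an open set by Proposition 1. Hence they are equal. Polarization and continuity complete the proof. □

On the boundary of $K$ the slopes also involve normal derivatives. We call $x$ a *critical point* of $f$ if $f'_\lambda(x)=0$ for some $\lambda\in C^*\setminus\{0\}$. This notion ignores the constraint.

**Proposition 3.** *Let $K$ be smooth and $f\sim g$, and let $E\cap\operatorname{bd}K$ be nowhere dense in $\operatorname{bd}K$. If $x^0\in E\cap\operatorname{bd}K$ is not critical, then $s_{f_\lambda}(x)=s_{g_\lambda}(x)$ for all $x\in K$ near $x^0$ and all $\lambda\in C^*$.*

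**Proof:** Near $x^0$ there are no critical points, hence no efficient points in $\operatorname{int}K$. So (4) holds on $K$ near $x^0$.

Fix $c\in\operatorname{int}C$ and let $\Lambda=\{\lambda\in C^*:\langle\lambda,c\rangle=1\}$. This set is compact, and $s_{f_\mu}(x^0)=0$ for some $\mu\in\Lambda$. By (2) and continuity, there is $\gamma>0$ such that
$$\min_{\lambda\in\Lambda}s_{f_\lambda}(x)<\gamma<\min_{\lambda\in\Lambda}\|f'_\lambda(x)\|$$
at all boundary points $x$ near $x^0$.

Take such a point $x\notin E$. By homogeneity, the weight $\bar\lambda$ in the proof of Proposition 1 is a positive multiple of a minimizer of $s_{f_\lambda}(x)$ over $\Lambda$. Hence $s_{f_\lambda}(x)<\|f'_\lambda(x)\|$ for a nonempty open set of visible weights. For these weights, Proposition 1, (2) and (4) give
$$\langle g'_\lambda(x),\nu(x)\rangle_+=\langle f'_\lambda(x),\nu(x)\rangle_+>0.$$
By linearity in $\lambda$ we get $f'(x)\nu(x)=g'(x)\nu(x)$. By density this holds at all boundary points near $x^0$. The claim now follows from (2) and (4). □

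The number of objectives enters through the following fact.

**Lemma 2.** *The function $f$ is injective on $E$. If $l\le n$, then $E$ has empty interior. If $l<n$, then $E\cap\operatorname{bd}K$ is nowhere dense in $\operatorname{bd}K$.*

**Proof:** Fix $c\in\operatorname{int}C$. Suppose $x\ne y$ are efficient and $f(x)-f(y)=tc$ with $t\ge0$. Then $f(\frac{x+y}2)-f(x)\in-\operatorname{int}C$, which is impossible. So $f$ induces a continuous injection of $E$ into $\mathbb R^l/\mathbb Rc\cong\mathbb R^{l-1}$. By invariance of domain, $E$ contains no topological ball of dimension $l$ or more. Both conclusions follow, since $\operatorname{bd}K$ is a topological manifold of dimension $n-1$. □

## 4 Determination of the objective function

We first recover $f$ near an efficient point.

**Lemma 3.** *Let $x^0\in E$, and suppose that $s_{f_\lambda}=s_{g_\lambda}$ on $K\cap B(x^0,3r)$ for all $\lambda\in C^*$. Then $k$ is constant on $K\cap B(x^0,r)$.*

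**Proof:** Let $x^0$ minimize $f_\mu$. Take $\lambda\in C^*$ so close to $\mu$ that $f_\lambda$ has its minimizer $x^\lambda$ in $B(x^0,r)$. In $K\cap B(x^0,3r)$ the slope of $g_\lambda$ vanishes exactly at $x^\lambda$. By convexity, $x^\lambda$ is the only minimizer of $g_\lambda$ over $K$.

The descent curves of $f_\lambda$ and $g_\lambda$ from a point $x\in K\cap B(x^0,r)$ therefore stay in $B(x^0,3r)$ and converge to $x^\lambda$. Lemma 1, applied to both curves, gives $k_\lambda(x)=k_\lambda(x^\lambda)$. The weights $\lambda$ considered span $\mathbb R^l$, and the claim follows. □

The next result carries this information to the rest of $K$. On the boundary it uses only visible weights.

**Proposition 4.** *Let $K$ be smooth and $f\sim g$. If $k'=0$ on $(U\cap K)\setminus E$ for some open set $U\supseteq E$, then $k'=0$ on $K\setminus E$.*

**Proof:** Let $Z$ be the closure of $\{x\in K\setminus E:k'(x)\ne0\}$, and assume by contradiction that $Z\neq\emptyset$. By hypothesis $Z\cap E=\emptyset$.

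Choose $\mu\in C^*\setminus\{0\}$ such that $f_\mu$ has a minimizer over $K$. This minimizer is unique, so the sublevel sets of $f_\mu$ in $K$ are compact. Let $x^0$ minimize $f_\mu$ over $Z$, and let $\lambda^0$ be visible at $x^0$.

There is a ball $B$ centered at $x^0$ and disjoint from $E$ such that
$$s_{f_\lambda}=s_{g_\lambda}\ \text{ on }K\cap B,\quad\text{for all }\lambda\text{ near }\lambda^0. \tag{5}$$
At interior points of $K$ this follows from (4), and if $x^0\in\operatorname{int}K$ we take $B\subseteq K$. If $x^0\in\operatorname{bd}K$, then by (2) all weights near $\lambda^0$ are visible at all boundary points near $x^0$, and Proposition 1 applies.

The set
$$W=\{x\in K\cap B:f_\mu(x)<f_\mu(x^0)\}$$
is convex, open in $K$ and disjoint from $Z\cup E$. Since $x^0$ does not minimize $f_\mu$ over $K$, we have $x^0\in\operatorname{cl}W$. Hence $k$ equals a constant $\bar k$ on $W$, and $k'(x^0)=0$.

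It follows that the descent curves of $f_{\lambda^0}$ and $g_{\lambda^0}$ from $x^0$ have the same initial velocity $v$. Visibility gives $\langle f'_\mu(x^0),v\rangle<0$. So, for some small $\tau>0$, both curves stay in $B$ on $[0,\tau]$ and lie in $W$ at time $\tau$. By (1), the same is true of the descent curves of $f_\lambda$ and $g_\lambda$ from $x\in K$, whenever $(x,\lambda)$ is near $(x^0,\lambda^0)$.

By (5) and Lemma 1, the first curve gives $k_\lambda(x)\ge\langle\lambda,\bar k\rangle$, and the second gives the opposite inequality. As $\lambda$ ranges over an open set, $k=\bar k$ on a neighborhood of $x^0$ in $K$. This contradicts $x^0\in Z$. □

**Theorem 2.** *Under the standing assumptions, let $K$ be smooth and $f\sim g$. Then $f-g$ is constant on $K$ in each of the following cases:*

*i) $E\subseteq\operatorname{int}K$ and $E$ has empty interior (the latter is automatic when $l\le n$);*

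*ii) $l<n$ and $f$ has no critical point on $\operatorname{bd}K$;*

*iii) $l<n$, and $f,g$ are real analytic and satisfy the standing convexity assumptions on an open convex set containing $K$.*

*In these cases $\operatorname{Eff}_{\varepsilon c}(f,K)=\operatorname{Eff}_{\varepsilon c}(g,K)$ for all $\varepsilon>0$ and $c\in\operatorname{int}C$.*

**Proof:** By Lemma 2, $E$ has empty interior in all three cases. So (4) holds on the whole of $K$, and Lemma 3 applies at every point of $E\cap\operatorname{int}K$. If $l<n$, then by Lemma 2 and Proposition 3 it also applies at every noncritical point of $E\cap\operatorname{bd}K$.

In cases i) and ii) this covers all of $E$. Proposition 4 gives $k'=0$ on the dense subset $K\setminus E$, so $k$ is constant.

In case iii) it suffices that $k$ be constant on one nonempty open set. We may therefore assume that some $x^0\in E\cap\operatorname{bd}K$ is critical. By analyticity, (4) holds on a small closed ball centered at $x^0$. The point $x^0$ is efficient for $f$ over this ball, and Lemma 3 applies with the ball in place of $K$. □

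In particular, for $K=\mathbb R^n$ and $l\le n$, the relation $f\sim g$ holds if and only if $f-g$ is constant. We do not know whether the condition on critical points in ii) can be dropped for nonanalytic data.

The next example shows that $l<n$ cannot be replaced by $l\le n$ in ii). It uses two different plane maps with the same matrix $f'f'^T$. Uniqueness for this matrix field has been studied in elasticity, where it is the left Cauchy–Green tensor [2].

**Example 1.** Let $K=\{(x,y)\in\mathbb R^2:y\ge0\}$ and $C=\mathbb R^2_+$. Put $p(y)=e^y+e^{4y}$, $q(y)=4e^{-y}+e^{-4y}$ and
$$f^\delta(x,y)=\Big(e^{2x}\big(p(y)-\delta q(y)\big),\ e^{-2x}\big(p(y)+\delta q(y)\big)\Big).$$
Take $f=f^{\delta}$ and $g=f^{-\delta}$ with $\delta=1/100$.

On $K$ the Hessian of $e^{\pm2x}p$ is at least $e^{\pm2x}I$, while that of $e^{\pm2x}q$ has norm at most $40e^{\pm2x}$. So $f$ and $g$ are $\operatorname{int}C$-convex. The functions $P=p\pm\delta q$ satisfy $0<P<P'$ for $y\ge0$. Hence
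$$\partial_xf_1>0>\partial_xf_2,\qquad \partial_yf_i>\tfrac12|\partial_xf_i|\quad(i=1,2), \tag{6}$$
and the same holds for $g$. Thus there are no critical points in $K$, and both variational inequalities have the line $y=0$ as solution set.

With $\theta=2e^{-5y}$ we have $2q=\theta p'$ and $-q'=2\theta p$. Therefore
$$(f_i^{\pm\delta})'=\begin{pmatrix}1&\mp\delta\theta\\ \pm\delta\theta&1\end{pmatrix}(f_i^0)'\qquad(i=1,2).$$
Both matrices multiply lengths by $\sqrt{1+\delta^2\theta^2}$, so $\|f'_\lambda\|=\|g'_\lambda\|$ for every $\lambda$. By Remark 1, $f\sim g$, although $f-g$ is not constant.

The approximately efficient points differ as well. Both $f$ and $g$ map the line $y=0$ onto the positive branch $\Gamma$ of the hyperbola $u_1u_2=4-25\delta^2$. Let $z=(0,1)$, and choose $w$ with $w_1>w_2>0$ and $f(z)-w\in\Gamma$. The product of the coordinates of $g(z)-w$ exceeds that of $f(z)-w$ by $2\delta q(1)(w_1-w_2)$, and its first coordinate is positive. So $g(z)-w\in\Gamma+\operatorname{int}C$. For $\varepsilon c=w$ we get $z\in\operatorname{Eff}_{\varepsilon c}(f,K)\setminus\operatorname{Eff}_{\varepsilon c}(g,K)$.

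Smoothness of $K$ cannot be omitted in ii) either.

**Example 2.** Let $C=\mathbb R^2_+$ and let $K$ be the tetrahedron $\{(x,y,z):0\le z\le y\le1-|x|/2\}$. With $f,g$ as in Example 1, put
$$F_i=f_i(x,y)+Mz+z^2,\qquad G_i=g_i(x,y)+Mz+z^2\qquad(i=1,2),$$
where $M$ bounds all $\partial_yf_i$ and $\partial_yg_i$ on $K$. These functions are $\operatorname{int}C$-convex, have no critical points, and satisfy $\|F'_\lambda\|=\|G'_\lambda\|$.

Let $\lambda\in C^*$. By (6), the vector $v=-F'_\lambda$ satisfies $v_3\le v_2\le-|v_1|/2$. Where $z>0$ it thus belongs to the tangent cone, and $s_{F_\lambda}=\|F'_\lambda\|$. Where $z=0<y$ its projection onto the tangent cone is $(v_1,v_2,0)$, and $s_{F_\lambda}=\|f'_\lambda\|$. The same formulas hold for $G$. The points with $y=z=0$ solve both variational inequalities. By Remark 1, $F\sim G$, although $l=2<n=3$ and $F-G$ is not constant.

**Remark 2.** Unlike Theorem 1, Theorem 2 has no extension to all nonsmooth objectives, even without constraints. For such objectives one uses the sets $Z_\varepsilon(c)$ of [15], defined like $T_\varepsilon(c)$ with $f(y)-f(x)$ in place of $f'(x)(y-x)$. For a $C$-convex function, the two definitions agree at points of differentiability. The functions $f(x,|y|)$ and $g(x,|y|)$ from Example 1 are $\operatorname{int}C$-convex on $\mathbb R^2$, and the line $y=0$ is efficient for both. Hence they have the same sets $Z_\varepsilon(c)$.

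**Remark 3.** One direction $c$ is not enough. Take $K=\mathbb R^2$, $C=\mathbb R^2_+$, $c=(1,1)$ and $r=\|x\|$. Compare the radial objectives whose radial derivatives are $(2r,2r^3)$ and $(\min\{2r,2r^3\},\max\{2r,2r^3\})$. For both, $T_\varepsilon(c)=\{\min\{2r,2r^3\}\le\sqrt\varepsilon\}$.

We now return to well-posedness. In [15] the optimization problem is called *Hausdorff well-posed* if, for every $c\in\operatorname{int}C$,
$$\sup\{d(x,E):x\in\operatorname{Eff}_{\varepsilon c}(f,K)\}\to0\quad\text{as }\varepsilon\downarrow0.$$
The variational inequality is Hausdorff well-posed if the same holds for $T_\varepsilon(c)$. In the cases of Theorem 2, the sets $T_\varepsilon(c)$ decide whether the optimization problem is well-posed. Their convergence is sufficient for this by [15, Theorem 7], but it is not necessary.

**Example 3.** Let $K=\mathbb R^2$, $C=\mathbb R^2_+$ and
$$f_1=y^2+e^{-x},\qquad f_2=x^2+y^2+\sum_{j\ge1}e^{jx+j^2y-j^3}.$$
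Take $(x_m,y_m)\in\operatorname{Eff}_{\varepsilon_mc}(f,K)$ with $\varepsilon_m\to0$. Its cluster points are weakly efficient, hence efficient. Along a subsequence going to infinity we have $f_2\to\infty$. This forces $f_1\to\inf f_1=0$, that is, $x_m\to+\infty$ and $y_m\to0$. The minimizers of $f_1+tf_2$ form a continuous curve in $E$ with the same behavior as $t\downarrow0$. Hence $d((x_m,y_m),E)\to0$, and the optimization problem is Hausdorff well-posed.

At the points $(x,-1)$ we have $\partial_xf_2/\partial_yf_2\to0$ as $x\to+\infty$. So $f'_1+tf'_2\to0$ for $t=2/\partial_yf_2>0$. These points eventually belong to each $T_\varepsilon(c)$, while their distance from $E$ tends to $1$. The variational inequality is not Hausdorff well-posed.

## 5 Efficient sets with interior points

When $l>n$, the set $E$ may have interior points. Descent curves then enter a region where (4) is not available. Under a second order assumption we can still describe all objectives equivalent to $f$. No second derivatives of $g$ are required.

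**Theorem 3.** *Under the standing assumptions, let $K$ be smooth and $E\subseteq\operatorname{int}K$. Assume that $f$ is $C^2$ near $E$, and that $f''_\lambda(x)$ is positive definite for all $x\in E$ and $\lambda\in C^*\setminus\{0\}$. Then $f\sim g$ if and only if $VVI(g',K)$ has solution set $E$ and $g'=f'$ on $K\setminus\operatorname{int}E$.*

**Proof:** Sufficiency follows from (3) and Remark 1. Assume $f\sim g$. We already know that the solution sets agree.

*Step 1: $k'=0$ on $\operatorname{bd}E$.* The points of $E$ which are nearest to some point outside $E$ are dense in $\operatorname{bd}E$. It suffices to treat one of them, which we take as the origin. Then $B(\rho e,\rho)\cap E=\emptyset$ for some unit vector $e$ and some $\rho>0$.

Choose $\mu\in C^*\setminus\{0\}$ with $f'_\mu(0)=0$, and put $H=f''_\mu(0)$. Fix $\lambda\in\mathbb R^l$, and put $a=f'_\lambda(0)$ and $b=g'_\lambda(0)$. We must prove that $a=b$.

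On the half-space $\Omega=\{x:\langle x,e\rangle>0\}$ consider the convex functions
$$\psi_r(x)=r^{-2}\big(g_\mu(rx)-g_\mu(re)\big).$$
For $x$ in a compact subset of $\Omega$ and small $r>0$, we have $rx\in K\setminus E$. So (4) gives, locally uniformly on $\Omega$ as $r\downarrow0$,
$$\|\psi'_r(x)\|\to\|Hx\|,\qquad\langle\psi'_r(x),g'_\lambda(rx)\rangle\to\langle Hx,a\rangle.$$
By the Arzelà–Ascoli theorem, a subsequence of the $\psi_r$ converges locally uniformly to a convex function $\psi$ on $\Omega$. By convexity, the gradients converge wherever $\psi$ is differentiable. Hence, almost everywhere in $\Omega$,
$$\|\psi'(x)\|=\|Hx\|,\qquad\langle\psi'(x),b\rangle=\langle Hx,a\rangle. \tag{7}$$

By Alexandrov's theorem (see [16, Chapter 13]), at almost every $x$ the map $\psi'$ is differentiable relative to its domain, with a symmetric positive semidefinite derivative $M(x)$. Consider the linear space
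$$L=\{(\alpha,\beta)\in\mathbb R^n\times\mathbb R^n:\langle\psi'(x),\beta\rangle=\langle Hx,\alpha\rangle\text{ for almost every }x\in\Omega\},$$
which contains $(a,b)$. Let $(\alpha,\beta)\in L$. Differentiating its defining identity and the square of the first identity in (7), we obtain almost everywhere
$$M(x)\beta=H\alpha,\qquad M(x)\psi'(x)=H^2x. \tag{8}$$
Consequently
$$\langle\psi'(x),H\alpha\rangle=\langle M(x)\psi'(x),\beta\rangle=\langle Hx,H\beta\rangle.$$
Thus $L$ is invariant under the symmetric operator $J(\alpha,\beta)=(H\beta,H\alpha)$.

This operator is positive definite on the invariant subspace $\{(\alpha,\alpha)\}$ and negative definite on its orthogonal complement $\{(\alpha,-\alpha)\}$. The projection onto the latter is therefore a polynomial in $J$, and it preserves $L$. Hence $(d,-d)\in L$ for $d=(a-b)/2$. By (8), $-M(x)d=Hd$ almost everywhere. So $\langle Hd,d\rangle\le0$, and $d=0$.

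*Step 2: $k'=0$ outside $E$, near each $x^0\in\operatorname{bd}E$.* We use the descent flow of $h=f+g$. This device is known from the scalar case, where it is attributed to Baillon (see [7, Section 2.1.1]).

Let $x^0$ minimize $f_\mu$. By Step 1 it also minimizes the strictly convex function $h_\mu$. Take $B(x^0,3r)\subseteq K$, and take $\lambda\in C^*$ so close to $\mu$ that the minimizer $z$ of $h_\lambda$ lies in $B(x^0,r)$. The descent flow $\Phi_t$ of $h_\lambda$ maps $B(x^0,r)$ into $B(x^0,3r)$. By (4), $\langle k'_\lambda,h'_\lambda\rangle=0$ outside $E$. So $k_\lambda$ is constant along these descent curves until they reach $E$.

Let $x\in B(x^0,r)\setminus E$. If its curve avoids $E$ on $[0,t]$, so do the curves of nearby points, and $k_\lambda=k_\lambda\circ\Phi_t$ near $x$. Since $\Phi_t$ is nonexpansive,
$$\|k'_\lambda(x)\|\le\|k'_\lambda(\Phi_t(x))\|.$$
If the curve reaches $E$, in finite time or in the limit, it does so at a point of $\operatorname{bd}E$, and Step 1 gives $k'_\lambda(x)=0$. Otherwise it stays at a positive distance from $E$, and so do nearby curves. They all converge to $z$, so $k_\lambda=k_\lambda(z)$ near $x$, and again $k'_\lambda(x)=0$. The weights $\lambda$ considered span $\mathbb R^l$, so $k'=0$ on $B(x^0,r)\setminus E$.

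Finally, let $U$ be the union of $\operatorname{int}E$ and these balls $B(x^0,r)$. Proposition 4 gives $k'=0$ on $K\setminus E$, and Step 1 covers $\operatorname{bd}E$. □

The freedom left inside $E$ is always present.

**Corollary 1.** *Under the assumptions of Theorem 3, the sets $T^f_\varepsilon(c)$ determine $f$ up to a constant, among $C$-convex $C^1$ functions, if and only if $E$ has empty interior.*

**Proof:** Sufficiency is Theorem 2 i). Assume $\operatorname{int}E\ne\emptyset$. Since $f$ is injective on $E$, the constant rank theorem gives a point of $\operatorname{int}E$ where $f'$ has rank $n$. This point minimizes some $f_\mu$.

Choose $\lambda\in\operatorname{int}C^*$ close to $\mu$, and let $\bar x$ minimize $f_\lambda$. Then $\bar x\in\operatorname{int}E$, the matrix $f'(\bar x)$ has rank $n$, and $f'_\lambda(\bar x)=0$. As $\langle\lambda,\cdot\rangle$ is positive on $C\setminus\{0\}$, we have $f'(\bar x)v\notin-C$ for every unit vector $v$. This property persists under small changes of the matrix.

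Let $\chi\ge0$ be a smooth function with $\chi(\bar x)>0$, supported in a small ball around $\bar x$ contained in $\operatorname{int}E$. Take $\bar c\in\operatorname{int}C$ and put $g=f-\eta\chi\bar c$. For small $\eta>0$, the Hessians $g''_\lambda$, $\lambda\in C^*\setminus\{0\}$, are positive definite on the ball, so $g$ is $\operatorname{int}C$-convex on $K$. Every point of the ball solves both variational inequalities, and $g'=f'$ elsewhere. Thus $f\sim g$, and $f-g$ is not constant. □

The last example shows that the bound $l\le n$ in Theorem 2 is sharp in every dimension, even if one only wants to recover the approximately efficient points.

**Example 4.** Let $l>n$, $K=\mathbb R^n$, $C=\mathbb R^l_+$ and $f_i(x)=\|x-a^i\|^2$, where $a^1,\dots,a^l$ affinely span $\mathbb R^n$. Then $E=\operatorname{conv}\{a^1,\dots,a^l\}$ has interior points. Take $\bar x$ and $g\sim f$ as in the previous proof. For $\|x\|$ large we have $g(x)=f(x)$, and $f(x)-f(\bar x)=\varepsilon c$ for some $\varepsilon>0$ and $c\in\operatorname{int}C$. Since $\bar x$ is efficient for $f$, we have $x\in\operatorname{Eff}_{\varepsilon c}(f,K)$. On the other hand,
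$$g(\bar x)-g(x)+\varepsilon c=-\eta\chi(\bar x)\bar c\in-\operatorname{int}C,$$
so $x\notin\operatorname{Eff}_{\varepsilon c}(g,K)$.
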